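# A RETAINED PRINCIPAL COMPONENT REGENERATES ALL BUT $2\sqrt{d\nu}/\Delta$ OF ITS OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $\nu$ observations from a $d$-dimensional Gaussian spike of strength $\Delta$ have been replaced by their leading eigenvector and eigenvalue. How many observations can be generated from this summary so that no test, even one that knows the spike, can tell them from a genuine iid sample? For $d\to\infty$ with $d=o(\nu)$, we find the asymptotically optimal total variation error. When $\sqrt\nu\ll d\ll\nu$, it jumps from zero to one at $\nu-(2+o(1))\sqrt{d\nu}/\Delta$ observations. Retaining any further $o(d^2)$ bits does not help. When $\nu/d\to\alpha>\Delta^{-2}$, there are two explicit thresholds $\beta_-<\beta_+$. The error vanishes below $\beta_-d$ observations, has an explicit limit in $(0,1)$ between the thresholds, and jumps to one at $\beta_+d$. In both regimes the jump is located by the *smallest* sample eigenvalue.

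## 1 Introduction

How many observations is a stored principal component worth? Anonymous (2026) gives one answer. Warm-started Oja should weight the component as $\nu$ observations, and it then matches pooled PCA in first-order projector risk whenever $d=o(\nu)$. That answer concerns one future analysis and one loss. The accompanying information statement is local and fixed-dimensional.

We ask for the count that is valid for *every* future analysis. If the retained state can generate $m$ observations with the correct joint law, then any estimator, test, or confidence procedure can be run on them with its usual guarantees. The least error of such a simulation is a deficiency in the sense of Le Cam (1964).

Approximate sufficiency is classical in fixed dimension (see Hayashi & Tan, 2018), and sample amplification treats growing dimension when all the data are kept (Axelrod et al., 2020; 2022). Here the dimension grows and the statistic is insufficient. To our knowledge, the number of observations that it can regenerate has not been studied.

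**Contributions.**

1. **A sharp count.** For $d=o(\nu)$ we compute the deficiency and attain it with an explicit decoder (Theorem 3.1).
2. **Optimality of the retained component.** In that regime, no additional message of $o(d^2)$ bits lowers the limiting error.
3. **A phase diagram in proportional dimension.** We compute the limiting deficiency at every output ratio except the jump point (Theorem 5.1).

### 1.1 Paper organization

Section 2 defines the problem. Section 3 states the count, and Section 4 describes the decoder. Sections 5 and 6 treat proportional dimension. Sections 7 and 8 cover earlier work and scope. Appendices A to C contain the proofs.

## 2 Regeneration from compressed history

### 2.1 Model and historical state

Let $Y_1,\dots,Y_\nu$ be iid $N(0,\Sigma_v)$, where

$$\Sigma_v=I_d+\Delta vv^\top,\qquad v\in\mathbb S^{d-1},\qquad \theta=\frac{\Delta}{1+\Delta}.$$

The direction $v$ is unknown. The strength $\Delta>0$ is fixed and known, and the noise variance is scaled to one. Let $\Lambda=(\lambda_1\ge\dots\ge\lambda_d)$ be the spectrum of the scatter matrix $W=\sum_iY_iY_i^\top$, and let $u$ be its leading eigenvector.

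The state of Anonymous (2026) is equivalent to $(uu^\top,\nu,\lambda_1,\operatorname{tr}W)$. Our decoders do not use the trace.

### 2.2 Two deficiencies

A *decoder* is a Markov kernel from the state to $(\mathbb R^d)^m$. Define

$$\delta(\nu,m)=\inf_{\text{decoders}}\ \sup_v\ \operatorname{TV}\big(\mathcal L_v(\text{output}),\,N(0,\Sigma_v)^{\otimes m}\big).$$

Also fix any budget of $o(d^2)$ bits. Let $\delta^+(\nu,m)$ be the same infimum when the decoder additionally receives all of $\Lambda$ and a message within this budget. The message is computed from the raw history by the best possible encoder. It could hold a quantized sketch or a replay buffer, for example.

We have $\delta^+\le\delta$, and both are nondecreasing in $m$.

## 3 The sharp regeneration count

Let $\Phi$ be the standard normal distribution function, and put

$$J(t)=\frac1{2\pi}\int_{-2}^2(x-t)_+^2\sqrt{4-x^2}\,dx .$$

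**Theorem 3.1 (Exact deficiency for $d=o(\nu)$).** *Let $d\to\infty$ and $d/\nu\to0$. For any sequence $m$, define $t$ by $m=\nu-t\sqrt{d\nu}/\Delta$. Suppose that $d^2/\nu$ is bounded or that $t$ stays away from $2$. Then both $\delta(\nu,m)$ and $\delta^+(\nu,m)$ equal*

$$2\Phi\left(\frac d\Delta\sqrt{\frac{J(t)}{8\nu}}\right)-1+o(1).\tag{3.1}$$

*In particular, if $\sqrt\nu\ll d\ll\nu$, both tend to $0$ when $\liminf t>2$ and to $1$ when $\limsup t<2$.*

### 3.1 Statistical payoff

Append any independent stream of new observations to the regenerated history. Every statistic of the combined data then has, up to the decoder's error in total variation, the law it would have with $m$ genuine historical observations. This includes the whole pooled-PCA prefix path. Every risk with loss in $[0,1]$ transfers with the same error.

Since $J(0)=1/2$, the error of regenerating the entire history is

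$$\delta(\nu,\nu)=2\Phi\left(\frac d{4\Delta\sqrt\nu}\right)-1+o(1).$$

Thus throughout $\sqrt\nu\ll d\ll\nu$, the component reproduces the first-order risk of pooled PCA while its deficiency tends to one. Giving up a vanishing fraction of the count brings the deficiency back to zero.

## 4 Why the smallest eigenvalue sets the count

In the sample eigenbasis, the nonleading coordinates of $v$ are approximately independent centered Gaussians with variances

$$a_j=\frac1{\theta(\lambda_1-\lambda_j)},\qquad j\ge2.\tag{4.1}$$

Once the other eigenvectors are discarded, every direction orthogonal to $u$ has the average variance $\bar a$.

A genuine sample of size $m$ has its own spectrum $\Lambda'$ and variances $a_j'$. A decoder can increase the variance along an output eigenvector by tilting that vector toward $u$. It cannot find directions of variance below $\bar a$. This suggests the requirement $a_d'\ge\bar a$, which to leading order reads $m\Delta+2\sqrt{dm}\le\nu\Delta$.

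Our decoders have three steps.

1. Simulate independent spectra $\Lambda'$ and $\Lambda^\circ$ at sample sizes $m$ and $\nu$. Their laws do not depend on $v$. Put
$$\hat s=\sum_{j\ge2}\frac1{\theta(\lambda_1-\lambda_j^\circ)},\qquad \hat q=1-\hat s,\qquad \hat a=\frac{\hat s}{d-1}.$$
2. Draw a unit vector $y$ from a law depending on $(\Lambda',\hat s)$.
3. Give $u$ a random sign, and draw an orthogonal $O'$ uniformly subject to $O'y=u$. Output a sample from the conditional law given the scatter matrix $O'\Lambda'O'^\top$. By sufficiency, this law does not involve $v$.

For Theorem 3.1, the second step is

$$y=\big(\sqrt{1-\|x\|^2},\,x\big),\qquad x\sim N\big(0,\operatorname{diag}\{(a_j'-\hat a)_+/\hat q\}_{j\ge2}\big).\tag{4.2}$$

On the events of vanishing probability where a formula is undefined, $y$ is arbitrary.

## 5 Two thresholds in proportional dimension

Now let $\nu/d\to\alpha>\Delta^{-2}$ and $m/d\to\beta>0$. Put

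$$s=\frac1{\theta(1+\alpha\Delta)},\qquad q=1-s,\qquad \kappa=\frac{\alpha\Delta^2}{\alpha\Delta^2-1}.$$

Here $q$ is the limiting squared overlap of $u$ with $v$. Let $\ell$ follow the Marchenko–Pastur law $\mathrm{MP}_\beta$, scaled to have mean and variance $\beta$. Set

$$p=1+\beta\Delta-\theta\ell,$$

and write $\langle\cdot\rangle$ for expectation over $p$.

The top of the support of $p$ is $1+\beta\Delta-\theta(\sqrt\beta-1)_+^2$. It increases with $\beta$ and equals $1/s$ at

$$\beta_+=\begin{cases}\dfrac{\alpha\Delta^2-1}{\Delta(1+\Delta)},&\alpha\le1+\Delta^{-1}+\Delta^{-2},\\[2ex] \big(\sqrt{\alpha+1/\Delta}-1/\Delta\big)^2,&\text{otherwise.}\end{cases}\tag{5.1}$$

For $\beta<\beta_+$ and functions $h$ of $p$, define

$$\mathcal Q(h)=\frac{\kappa s^2}{q^2}\langle(p-1)h\rangle^2-s^2\langle ph\rangle^2-\frac{2s}q\langle(1-sp)h\rangle^2-\langle(1-sp)^2h^2\rangle,$$

$$\Gamma(\beta)=1+\sup_{\langle h^2\rangle\le1}\mathcal Q(h).\tag{5.2}$$

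**Theorem 5.1 (Phase diagram).**

*(i) If $\beta>\beta_+$, then $\delta^+\to1$, and hence $\delta\to1$.*

*(ii) If $\beta<\beta_+$, then $\delta\to\operatorname{TV}\big(N(0,1),N(0,\Gamma(\beta))\big)$.*

*(iii) The function $\Gamma$ is continuous, nondecreasing, and bounded on $(0,\beta_+)$. There is $\beta_-\in(0,\beta_+)$ such that $\Gamma(\beta)=1$ exactly when $\beta\le\beta_-$. With $r_1$ and $r_2$ the mean and variance of $sp/(1-sp)$, this condition is equivalent to*

$$\kappa\{r_2+(qr_1-s)^2\}\le(1-s^2)(1+r_2)+q^2r_1^2.\tag{5.3}$$

The upper threshold is the variance requirement of Section 4. It satisfies $\beta_+=\alpha-2\sqrt\alpha/\Delta+O(1)$ as $\alpha\to\infty$, in agreement with Theorem 3.1.

The lower threshold has a different cause. The angle between $u$ and $v$ fluctuates at scale $d^{-1/2}$, and the decoder does not see this fluctuation. Below $\beta_-$, it can compensate by reducing the fluctuations of the noise that it adds. Above $\beta_-$, one quadratic statistic is left with $\Gamma$ times its correct variance.

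## 6 Numerical example

Take $\Delta=1$ and $\nu=8d$, so that $s=2/9$, $\kappa=8/7$, and $\beta_+=4$. The entries below are evaluated from the Marchenko–Pastur Stieltjes transform.

| $\beta$ | $r_1$ | $r_2$ | left side of (5.3) | right side |
|---|---|---|---|---|
| 3.5 | 2.600 | 5.184 | 9.63 | 9.97 |
| 3.6 | 2.890 | 7.383 | 13.13 | 13.02 |

Hence $3.5<\beta_-<3.6$. Dropping the negative terms of $\mathcal Q$ gives $\Gamma<1.47$, so the limiting error is below $0.1$ for every $\beta<4$. For every $\beta>4$ it is one.

## 7 Related work

**Historical summaries.** The state and model are those of Anonymous (2026). That paper couples particular estimators on the same realization. We match the law of a whole dataset, globally in $v$. Price & Xun (2024) prove quadratic space bounds for accurate PCA on adversarial streams. Our bit bound concerns simulation from iid data.

**Sufficiency and additional observations.** Efron (1975) and Amari (1982) express the Fisher information lost by an efficient estimator through curvature. Hayashi & Tan (2018) find the minimal code length of approximate sufficient statistics. These results fix the dimension. Le Cam (1974), Mammen (1986), and Axelrod et al. (2020; 2022) compare complete samples of different sizes. We follow Axelrod et al. in regenerating data from a simulated sufficient statistic and in using a verifier that knows the parameter. Their $\nu/\sqrt d$ amplification scale reappears in (3.1) when $d\ll\sqrt\nu$.

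**Gaussian comparisons and reductions.** Adding noise where a variance is too small is the classical device for comparing linear normal experiments (Hansen & Torgersen, 1974). Gaussian cloning is used in reductions between spiked models (Brennan et al., 2018; Bresler & Harbuzova, 2025). From a Gaussian-shift observation of $v$ as accurate as $u$, cloning yields about $dq/(s\Delta)$ observations. That is the first branch of (5.1), but it is only about $\theta\nu$ when $\alpha$ is large.

**Tools.** The representation of a Bingham law as a conditioned Gaussian is standard (Kume & Wood, 2005). Appendix C.3 starts from a Hubbard–Stratonovich decomposition with a shifted spectrum, as in Bauerschmidt & Bodineau (2019).

## 8 Limitations and extensions

We assume Gaussian data, one spike, and known spectral parameters. The lower bounds persist when those parameters are unknown, but we do not prove plug-in attainment.

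Two boundary cases are not resolved: $\beta=\beta_+$, and $t\to2$ with $d^2/\nu\to\infty$. We do not determine whether extra bits reduce the error between $\beta_-$ and $\beta_+$. The decoder (4.2) needs only Gaussian sampling and linear algebra. We make no running-time claim for the proportional decoder.

## 9 Conclusion

For $\sqrt\nu\ll d\ll\nu$, a retained principal component can stand in for all but about $2\sqrt{d\nu}/\Delta$ of its observations in every later analysis. No subquadratic message improves this count. In proportional dimension the loss is a constant fraction, and the thresholds for vanishing error and for total failure separate.

## A Common ingredients

Throughout, $g$ denotes a standard Gaussian vector, and $c,C$ are positive constants independent of $d$.

### A.1 Reduction to the sphere

Write $W=O\Lambda O^\top$, with $O$ uniform among the diagonalizing orthogonal matrices. Put $u=Oe_1$ and $z=O^\top v$. The likelihood ratio against white noise is a constant times $\exp(\theta v^\top Wv/2)$. Under white noise, $O$ is Haar and independent of $\Lambda$.

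It follows that the law of $\Lambda$ does not depend on $v$. Given $\Lambda$, the vector $z$ has the Bingham law

$$\pi_\Lambda(dz)\propto\exp\Big(\frac\theta2\sum_j\lambda_jz_j^2\Big)\,dz\quad\text{on }\mathbb S^{d-1}.$$

Given $(\Lambda,z)$, the matrix $O$ is uniform subject to $Oz=v$. Put $R=1-z_1^2$.

**Upper bounds.** Consider a decoder of Section 4. Given the spectra and $y$, the law of $O'$ is invariant under left multiplication by orthogonal maps fixing $v$. Hence $O'$ is uniform given $z'=O'^\top v$, as it is for genuine data. Up to an independent global sign,

$$z'=\sqrt{1-R}\,y+\sqrt R\,\xi,\tag{A.1}$$

where $\xi$ is uniform on the unit sphere of $y^\perp$. Given the spectra, $R$ is independent of $(y,\xi)$. Since $\pi_{\Lambda'}$ is symmetric, the sign may be ignored in the bound

$$\delta\le\mathbb E\operatorname{TV}\big(\mathcal L(z'\mid\Lambda,\Lambda',\Lambda^\circ),\,\pi_{\Lambda'}\big).\tag{A.2}$$

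**Lower bounds.** Draw $v$ uniformly. Then $O$ is Haar and independent of $(\Lambda,z)$. Given the raw data and $O$, we have $v=Oz$ with $z\sim\pi_\Lambda$.

A decoder's error is at least the difference between the genuine and decoded probabilities of any event involving $v$ and the sample. Diagonalize the output scatter matrix as $O'\Lambda'O'^\top$. For any decoder using only $(u,\Lambda)$, (A.1) holds conditionally on the state and output, with $y=O'^\top u$.

### A.2 Spectral facts

Consider a sample of size $k$.

**(S1)** Let $k/d\to\gamma$. The empirical law of $\lambda_j/d$ tends to $\mathrm{MP}_\gamma$, with $\lambda_2/d\to(1+\sqrt\gamma)^2$ and $\lambda_d/d\to(\sqrt\gamma-1)_+^2$. The limit of $\lambda_1/d$ is $t_\gamma=(1+\gamma\Delta)/\theta$ if $\gamma\Delta^2>1$, and is the upper edge otherwise (Baik & Silverstein, 2006).

Above the edge, $G(t)=\int(t-\ell)^{-1}d\mathrm{MP}_\gamma(\ell)$ is the smaller root of $t=1/G+\gamma/(1-G)$. For $\gamma\Delta^2\ne1$, the point $t_\gamma$ lies strictly above the edge, and the two roots there are $\theta$ and $1/(1+\gamma\Delta)$. Evaluating $G$ and $G'$ at $t_\alpha$ gives, for the history,

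$$\sum_ja_j\to s,\qquad d\sum_ja_j^2\to\kappa s^2.\tag{A.3}$$

**(S2)** Let $d\to\infty$ and $d/k\to0$. For $j\ge2$, put $\ell_j=(\lambda_j-k)/\sqrt{dk}$. Their empirical law tends to the semicircle law on $[-2,2]$, and $\max_j|\ell_j|\le2+o_P(1)$. This follows by interlacing from the white Wishart semicircle law (Bai & Yin, 1988) and the singular value bounds $\sqrt k\pm(\sqrt d+O_P(1))$ (Davidson & Szarek, 2001).

Also $\lambda_1=k(1+\Delta)+o_P(\sqrt{dk})$. Indeed, in a basis starting with $v$, we have $W_{11}\sim(1+\Delta)\chi_k^2$ and

$$0\le\lambda_1-W_{11}\le\frac{\|W_{\perp1}\|^2}{W_{11}-\|W_{\perp\perp}\|}=O_P(d).$$

**(S3)** In both regimes, $\hat s/\sum_ja_j=1+o_P(d^{-1/2})$.

To prove this, recall that the vector of singular values is a $1$-Lipschitz function of the data matrix. The Gaussian Poincaré inequality gives $\mathbb E(\sqrt{\lambda_j}-\sqrt{\lambda_j^\circ})^2\le2(1+\Delta)$. The relative error is therefore $O_P(\nu^{-1/2})$, which suffices when $d=o(\nu)$.

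In proportional dimension, take a small closed interval $I$ around $t_\alpha$ and a point $b$ strictly between the edge and $I$. For $t\in I$, the function

$$F(t)=\frac1d\sum_{j\ge2}\frac1{t-\min(\lambda_j/d,b)}$$

and its derivative are $O(1/d)$-Lipschitz in the data. Let $D$ be the difference of two independent copies of $F$. Poincaré gives $\mathbb E\int_I(D^2+D'^2)=O(d^{-2})$, so $\sup_I|D|=O_P(1/d)$. Now take $t=\lambda_1/d$.

Fix sets of spectra, of probability tending to one, on which (S1)–(S3) hold with deterministic error bounds. Call these spectra *typical*. Limits below are taken along arbitrary typical sequences, and so are uniform over these sets.

### A.3 Three lemmas

**Lemma A.1 (Gaussian quadratic forms).**

*(a) If $\|h\|,\|H\|\le C$ with $H$ symmetric, then $h^\top g+d^{-1/2}(g^\top Hg-\operatorname{tr}H)$ has characteristic function $\exp\{-t^2(\|h\|^2+2\operatorname{tr}H^2/d)/2\}+o(1)$.*

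*(b) If $\max a_j\le C\min a_j$, the standardized density of $\sum_ja_jg_j^2$ converges to the normal density uniformly and in $L^1$.*

*(c) If $\max|\epsilon_j|\to0$, then*
$$\operatorname{TV}\Big(\bigotimes_jN(0,1+\epsilon_j),N(0,I)\Big)=2\Phi\Big(\sqrt{\textstyle\sum_j\epsilon_j^2/8}\Big)-1+o(1).$$

*Proof.* For (a), diagonalize $H$ and expand the explicit characteristic function. In (b), its modulus is at most $(1+ct^2/d)^{-(d-1)/4}\le C/(1+t^2)$, so Fourier inversion and Scheffé's lemma apply.

For (c), pass to a subsequence on which $\sum\epsilon_j^2/2\to D^2$. If $D<\infty$, the log likelihood ratio tends to $N(-D^2/2,D^2)$ by Lindeberg's theorem. Otherwise the Hellinger affinity tends to zero. □

**Lemma A.2 (Bingham law with an outlier).** *If $\max a_j\le C\min a_j$ and $\sum a_j\le1-c$, then the law of $(z_2,\dots,z_d)$ under $\pi_\Lambda$ is within $o(1)$ of $N(0,\operatorname{diag}a_j)$ in total variation.*

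*Proof.* The density ratio is proportional to $(1-S)^{-1/2}\mathbf 1\{S<1\}$, where $S$ is the squared norm. Under the Gaussian law, $\operatorname{Var}S=O(1/d)$. It therefore suffices to show that $\{S>1-c/2\}$ contributes $o(1)$ to the expectation of this ratio.

By Chernoff's bound, that event has probability at most $e^{-c'/\bar a}$. By Lemma A.1(b), the density of $S$ is at most $C/\bar a$. Hölder's inequality bounds the contribution by $C\bar a^{-2/3}e^{-c'/(3\bar a)}$, which vanishes because $\bar a\le1/(d-1)$. □

**Lemma A.3 (Short messages cannot locate low-variance subspaces).** *Let $v$ be uniform and let $\Lambda$ satisfy Lemma A.2. Put $B=O\operatorname{diag}(0,a_2,\dots,a_d)O^\top$. Let $0\preceq H\preceq I$ be computed from $(u,\Lambda)$, an $o(d^2)$-bit message, and independent randomness. Up to an error $o(1)$ in total variation,*

$$v^\top Hv\ge\bar a\operatorname{tr}H+(w^\top Hw-\operatorname{tr}HB)-O_P(\bar a)-o_P\big(d\max_j|a_j-\bar a|\big),$$

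*where $w\sim N(0,B)$ given $(B,H)$.*

*Proof.* Put $b=\max_j|a_j-\bar a|$. Fix $(u,\Lambda)$, the randomness, and one possible value of the message. Then $H$ is fixed, while the remaining columns of $O$ are Haar on $u^\perp$. Column signs do not affect $B$, so we may work on $SO(d-1)$.

The function $\operatorname{tr}[H\{B-\bar a(I-uu^\top)\}]$ has mean zero and is $2b\sqrt d$-Lipschitz in Frobenius norm. An $L$-Lipschitz function on this group deviates from its mean by $t$ with probability at most $2e^{-cdt^2/L^2}$ (Meckes, 2019, Theorem 5.17). A deviation of $\varepsilon db$ thus has probability at most $2e^{-c\varepsilon^2d^2}$. A union bound over all messages gives

$$\operatorname{tr}HB\ge\bar a(\operatorname{tr}H-1)-o_P(db).$$

By Lemma A.2, we may write $v=z_1u+w$. Completing the square gives

$$v^\top Hv-w^\top Hw\ge-\frac{(u^\top Hw)^2}{u^\top Hu},$$

with $0/0=0$. Since $H^2\preceq H$, this ratio has conditional mean at most $\max a_j\le C\bar a$. □

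## B Proof of Theorem 3.1

Put $\epsilon=\sqrt{d/\nu}/\Delta$ and $a_0=1/(\theta\Delta\nu)$, so that $m=\nu(1-\epsilon t)$. Formula (3.1) passes from $o(1)$ to $1-o(1)$ within the range $|m/\nu-1|\le\sqrt\epsilon+d^{-1/4}$. By monotonicity we may therefore assume $m/\nu\to1$. Passing to a subsequence, let $t\to t_\infty\in[-\infty,\infty]$.

By (S2), uniformly in $j\ge2$,

$$\frac{a_j}{a_0}=1+\epsilon\ell_j+o(\epsilon),\qquad\frac{a_j'}{a_0}=1+\epsilon(\ell_j'+t)+o\big(\epsilon(1+|t|)\big).\tag{B.1}$$

Both $\bar a$ and $\hat a$ equal $a_0(1+o(\epsilon))$, because the semicircle law is centered. Put $D^2=d\epsilon^2J(t)/2$. The claimed value is $2\Phi(D/2)-1$.

### B.1 The decoder

Use (4.2), and note that $\|x\|^2=O_P(d/\nu)\to0$. By Lemmas A.1(b) and A.2 and by (S3), we may replace $R$ by $\hat a\chi^2_{d-1}$ at total variation cost $o(1)$. Then (A.1) becomes

$$z'=\sqrt{1-\|w\|^2}\,y+w,\qquad w\sim N\big(0,\hat a(I-yy^\top)\big).$$

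Its first coordinate is positive with probability tending to one, so it suffices to study the others.

Let $e=x/\|x\|$, or any unit vector if $x=0$. Decompose

$$w=\sqrt{\hat a}\,g_0\big(-\|x\|,\sqrt{1-\|x\|^2}\,e\big)+(0,w_0),$$

where $g_0\sim N(0,1)$ and $w_0\perp e$. Then

$$z'_{2:d}=\sqrt{\hat q}\,x+w_0+\sqrt{\hat a}\,\psi(g_0)e,$$

$$\psi(r)=\sqrt{1-\|x\|^2}\,r+\frac{\|x\|}{\sqrt{\hat a}}\Big(\sqrt{1-\|w_0\|^2-\hat ar^2}-\sqrt{\hat q}\Big).$$

Since $\|w_0\|^2=\hat s+O_P(\hat a\sqrt d)$, we have $\psi(0)=\|x\|O_P(\sqrt{d\hat a})\to0$. Also $\psi'\to1$ uniformly on compact sets, in probability. By a change of variables given $(x,w_0)$, replacing $\psi(g_0)$ by $g_0$ costs $o(1)$ in total variation. After this replacement,

$$z'_{2:d}\sim N\big(0,\operatorname{diag}\max(a_j',\hat a)\big).$$

The target is $N(0,\operatorname{diag}a'_j)$ by Lemma A.2. Apply Lemma A.1(c) with $\epsilon_j=(\hat a/a_j'-1)_+$. By (B.1), there are three cases.

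- If $t_\infty>2$, every $\epsilon_j$ is eventually zero, as is $D$.
- If $t_\infty<2$, then $\sum\epsilon_j^2=2D^2(1+o(1))$.
- If $t_\infty=2$, then $d\epsilon^2$ is bounded by hypothesis, and both $\sum\epsilon_j^2$ and $D$ vanish.

In each case (A.2) gives $\delta\le2\Phi(D/2)-1+o(1)$.

### B.2 The verifier

Only $t_\infty<2$ needs proof. Given a sample with typical spectrum $\Lambda'$, set

$$b_j=(1-a_j'/a_0)_+,\qquad h_j=b_j/\max_ib_i,\qquad H=O'\operatorname{diag}(0,h_2,\dots,h_d)O'^\top.$$

For an atypical spectrum, set $H=0$. For a typical one, (B.1) gives

$$\sum b_j^2=2D^2(1+o(1)),\qquad \sum h_j^2\asymp d,\qquad \sqrt d\,\epsilon=O(D).$$

Define

$$Z=\frac{v^\top Hv/a_0-\operatorname{tr}H}{\sqrt{2\operatorname{tr}H^2}}.$$

For genuine data, Lemmas A.1(a) and A.2 show that $Z$ equals $-D(1+o(1))$ plus an asymptotically standard normal variable.

For decoded data with typical spectrum, Lemma A.3 gives $Z\ge Z_0-o_P(1+D)$, where

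$$Z_0=\frac{w^\top Hw-\operatorname{tr}HB}{a_0\sqrt{2\operatorname{tr}H^2}}.$$

Because $\|B/a_0-(I-uu^\top)\|\to0$, Lemma A.1(a) makes $Z_0$ conditionally asymptotically standard normal.

Consider the event that $\Lambda'$ is typical and $Z\le-D/2$. Its genuine probability is $\Phi(D/2)+o(1)$, and its decoded probability is at most $\Phi(-D/2)+o(1)$. Hence $\delta^+\ge2\Phi(D/2)-1-o(1)$. □

## C Proof of Theorem 5.1

Until Section C.4, assume $\beta\Delta^2\ne1$. By (A.3), (S3), and Lemmas A.1(b) and A.2,

$$\zeta:=\sqrt d\,(R-\hat s)\to N(0,2\kappa s^2)\quad\text{in total variation.}\tag{C.1}$$

### C.1 Genuine data and part (i)

Write $\pi_{\Lambda'}\propto\exp(-\frac d2\sum_jp_jz_j^2)$ with $p_j=\theta(\tau-\lambda_j'/d)$. Choose $\tau$ and weights $\omega_j$ as follows.

- If $\beta\Delta^2>1$, take $\tau=\lambda_1'/d$. Put $\omega_j=1/(dp_j)$ for $j\ge2$, and $\omega_1=1-\sum_{j\ge2}\omega_j$.
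- If $\beta\Delta^2<1$, put $\omega_j=1/(dp_j)$ for all $j$. Choose $\tau>\lambda_1'/d$ so that these weights sum to one.

By (S1), $\tau\to t_\beta$ in both cases, and the empirical law of the $p_j$ tends to the law of $p$. The measures $\sum\omega_j\delta_{p_j}$ tend to

$$\omega(f)=\langle f/p\rangle+(1-\langle1/p\rangle)f(0).$$

The atom at zero is positive in the first case and absent in the second.

For continuous $f$, we also write $f$ for the matrix $\operatorname{diag}f(p_j)$. Under $\pi_{\Lambda'}$,

$$T_f:=\sqrt d\sum_jf(p_j)(z_j^2-\omega_j)\Rightarrow N(0,\mathcal V_0(f)),\qquad\mathcal V_0(f)=2\langle(f-\bar f)^2/p^2\rangle.\tag{C.2}$$

Here $\bar f=f(0)$ in the first case and $\bar f=\langle f/p^2\rangle/\langle1/p^2\rangle$ in the second.

To prove (C.2), note that $T_1=0$, so we may take $\bar f=0$. The first case follows from Lemmas A.1(a) and A.2.

In the second case, $\pi_{\Lambda'}$ is $N(0,\operatorname{diag}\omega_j)$ conditioned on $T_1=0$. Let $\phi_d$ be the characteristic function of $(T_f,T_1)$ before conditioning. The conditional characteristic function at $r$ is $\int\phi_d(r,t)\,dt\big/\int\phi_d(0,t)\,dt$. As in Lemma A.1(b), the integrands are dominated by $C_r/(1+t^2)$. Their Gaussian limit has independent coordinates because $\bar f=0$. This proves (C.2).

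**Proof of (i).** If $\beta>\beta_+$, choose a continuous $0\le f\le1$ that vanishes on $[0,1/s]$ and has $\langle f\rangle>0$. Put $H=O'fO'^\top$. For genuine data,

$$v^\top Hv\to\langle f/p\rangle<s\langle f\rangle.$$

For decoded data with typical spectrum, Lemma A.3 gives $v^\top Hv\ge s\langle f\rangle-o_P(1)$. Hence $\delta^+\to1$.

### C.2 The lower bound in part (ii)

Let $\beta<\beta_+$. Then $1-sp$ is bounded away from zero, and

$$\eta(f)=\frac{\omega((1-sp)f)}q=\frac{\omega(f)-s\langle f\rangle}q$$

is a probability measure whose density with respect to $\omega$ is bounded above and below.

In (A.1), write $\xi=\tilde g/\|\tilde g\|$ with $\tilde g=(I-yy^\top)g$. Uniformly in $y$,

$$z'^\top fz'=(1-R)\,y^\top fy+R\,\frac{\operatorname{tr}f}d+\frac{E_f}{\sqrt d},\tag{C.3}$$

$$E_f=2\sqrt{qs}\,y^\top f\tilde g+\frac s{\sqrt d}\,g^\top\Big(f-\frac{\operatorname{tr}f}d\Big)g+o_P(1).$$

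Suppose that $y^\top f^ky\to\eta(f^k)$ for $k=1,2$. By Lemma A.1(a), $E_f$ is then asymptotically normal, independent of $R$, with variance

$$\mathcal V_E(f)=4qs\operatorname{Var}_\eta f+2s^2(\langle f^2\rangle-\langle f\rangle^2).$$

Put $A(f)=\langle f\rangle-\eta(f)$. Given $y$, the statistic $T_f(z')$ is a constant plus $A(f)\zeta+E_f+o_P(1)$. By (C.1), this fluctuation is asymptotically normal with variance

$$\mathcal V_1(f)=\mathcal V_E(f)+2\kappa s^2A(f)^2.$$

Now consider the event that $\Lambda'$ is typical, $|T_f|\le b$, and $|T_{f^2}|\le d^{1/4}$. Its genuine probability tends to $\mathbb P(|N(0,\mathcal V_0(f))|\le b)$.

For a decoder, take any sequence of vectors $y$ and pass to a subsequence on which $y^\top fy$ and $y^\top f^2y$ converge. By (C.3), the conditional probability of the event vanishes unless these limits are $\eta(f)$ and $\eta(f^2)$. In the remaining case it is at most $\mathbb P(|N(0,\mathcal V_1(f))|\le b)+o(1)$, since shifting a centered normal law cannot increase its mass on $[-b,b]$.

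Optimizing over $b$ and $f$ gives the lower bound in (ii), provided that

$$\Gamma=\max\{1,\ \sup_f\mathcal V_1(f)/\mathcal V_0(f)\}.\tag{C.4}$$

To verify this, write $f=ph$, with $f(0)=0$. Substitution gives $A(f)=\langle(p-1)h\rangle/q$ and

$$\langle h^2\rangle-\tfrac12\mathcal V_E(f)=\langle(1-sp)^2h^2\rangle+\frac{2s}q\langle(1-sp)h\rangle^2+s^2\langle ph\rangle^2.\tag{C.5}$$

Thus $\mathcal V_1(f)/2=\langle h^2\rangle+\mathcal Q(h)$. The form $\mathcal V_1$ is unchanged when a constant is added to $f$. If $\beta\Delta^2>1$, then $\mathcal V_0(f)=2\langle h^2\rangle$. If $\beta\Delta^2<1$, then $\mathcal V_0(f)$ is the minimum of $2\langle(f-c)^2/p^2\rangle$ over constants $c$. Either way, (C.4) follows by density of continuous functions. Taking $\bar f=0$ in (C.5) also shows that $\mathcal V_0\ge\mathcal V_E$.

### C.3 The upper bound in part (ii)

**Step 1: an exact mixture.** Put $M=\operatorname{diag}(1-\hat sp_j)\succeq cI$. Let $\mathbb Q$ be the joint law of

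$$z\sim\pi_{\Lambda'},\qquad x=Mz+(\hat sM/d)^{1/2}g.$$

In the joint density, the terms quadratic in $z$ add up to $-d\|z\|^2/(2\hat s)$, which is constant on the sphere. Hence $z$ given $x$ has density proportional to $\exp(d\,x^\top z/\hat s)$.

Put $y=x/\|x\|$ and $\rho=y^\top z$. Then $z=\rho y+\sqrt{1-\rho^2}\,\xi$, with $\xi$ conditionally uniform on the unit sphere of $y^\perp$. This has the form (A.1), but with a different law for the angle. Under $\mathbb Q$, write $\zeta=\sqrt d(1-\rho^2-\hat s)$.

**Step 2: the Gaussian limit under $\mathbb Q$.** Let $c_f=\sum_j\omega_jM_{jj}f(p_j)$, so that $c_f\to q\eta(f)$ and $c_1=\hat q+O(1/d)$. We have $\omega_jM_{jj}+\hat s/d=\omega_j$ for all but at most one index. Therefore

$$X_f:=\sqrt d(x^\top fx-c_f)=T_{M^2f}+2\sqrt{\hat s}\,z^\top M^{3/2}fg+\frac{\hat s}{\sqrt d}(g^\top Mfg-\operatorname{tr}Mf)+o(1),$$

$$X_*:=\sqrt d(x^\top z-\hat q)=T_M+\sqrt{\hat s}\,z^\top M^{1/2}g+o(1).\tag{C.6}$$

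In the subscripts of $T$, replacing $M$ by $1-sp$ costs $o_P(1)$. By Lemma A.1(a) and (C.2), the terms involving $g$ are, given $z$, jointly asymptotically Gaussian with a nonrandom covariance. The delta method gives

$$U_f:=\sqrt d(\hat q\,y^\top fy-c_f)=X_{f-\eta(f)}+o_P(1),\qquad\zeta=X_1-2X_*+o_P(1).$$

All these statistics therefore have a joint centered Gaussian limit. By (C.3), in that limit

$$T_f=U_f+A(f)\zeta+E_f,\tag{C.7}$$

where $E$ has covariance $\mathcal V_E$ and is independent of $\zeta$ and all the $X_f$.

Given $x$, the density of $\rho$ is proportional to $e^{d\|x\|\rho/\hat s}(1-\rho^2)^{(d-3)/2}$. Its logarithm has second derivative at most $-(d-3)$. Its mode is smooth in $\|x\|$ and equals $\sqrt{\hat q}+O(1/d)$ when $\|x\|^2=\hat q$. Laplace's method gives constants $b_0$ and $v_0>0$ such that

$$\operatorname{TV}\big(\mathcal L_{\mathbb Q}(\zeta\mid x),\,N(b_0X_1,v_0)\big)\to0,\tag{C.8}$$

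uniformly for bounded $X_1$. Also $\rho>0$ with probability tending to one.

Let $\mathcal V_U$ be the limiting covariance form of $U$. Let $\mathcal H$ be $L^2(\omega)$ modulo constants. By (C.2), $\mathcal V_0\asymp\operatorname{Var}_\omega$. By (C.6), the limiting variance of $X_f$ is

$$\mathcal V_0(M^2f)+4s\,\omega(M^3f^2)+2s^2\langle M^2f^2\rangle\asymp\omega(f^2).$$

Hence $\mathcal V_U\asymp\operatorname{Var}_\eta\asymp\mathcal V_0$. Both forms extend to equivalent inner products on $\mathcal H$.

**Step 3: reweighting the mixture.** Take continuous $\mathcal V_U$-orthonormal functions $f_1,\dots,f_k$ and numbers $\gamma_i>0$. Let $\psi$ be the density of $\bigotimes_iN(0,\gamma_i)$ with respect to $N(0,I_k)$, evaluated at $(U_{f_1},\dots,U_{f_k})$.

The decoder draws $x$ from its $\mathbb Q$-marginal reweighted by $\psi\wedge L_d$, and uses $y=x/\|x\|$. Here $L_d\to\infty$ slowly enough that the normalizing constant tends to one. This law depends only on $(\Lambda',\hat s)$.

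Let $\mathbb P$ be the resulting law of $(x,z')$ under (A.1). Writing $\varphi_a$ for the $N(0,a)$ density, put

$$F=\psi\cdot\frac{\varphi_{2\kappa s^2}(\zeta)}{\varphi_{v_0}(\zeta-b_0X_1)}.$$

Replace the laws of $\zeta$ under $\mathbb P$ and $\mathbb Q$ by their approximations (C.1) and (C.8). This costs $o(1)$ in total variation, and the likelihood ratio becomes $F+o_P(1)$. In the Gaussian limit, $F$ has mean one. So the mass removed by truncating the likelihood ratio at $L$ vanishes as $d\to\infty$ and then $L\to\infty$. That is,

$$\lim_{L\to\infty}\limsup_{d\to\infty}\big\|\mathbb P-(F\wedge L)\,\mathbb Q\big\|_1=0.$$

By (C.6), the arguments of $F$ equal a fixed finite vector $\mathbf T$ of statistics $T_f$ plus noise. Given $z$, this noise converges to a fixed Gaussian law. Therefore $\mathbb E_{\mathbb Q}[F\wedge L\mid z]$ is a fixed bounded continuous function of $\mathbf T$, up to $o_P(1)$. Letting $d\to\infty$ and then $L\to\infty$ gives

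$$\limsup_d\operatorname{TV}\big(\mathcal L(z'),\pi_{\Lambda'}\big)\le\tfrac12\,\mathbb E\big|\mathbb E[F\mid\mathbf T]-1\big|,\tag{C.9}$$

with the right side computed in the Gaussian limit.

The right side is the total variation distance between the laws of $\mathbf T$ before and after reweighting by $F$. Before reweighting, $T$ has covariance $\mathcal V_0$. Afterwards, $U$, $\zeta$, and $E$ are independent centered Gaussians. The variance of $\zeta$ is $2\kappa s^2$, and $U$ has covariance

$$\mathcal V'=\mathcal V_U+\sum_i(\gamma_i-1)\mathcal V_U(f_i,\cdot)^2.\tag{C.10}$$

By (C.7), the reweighted covariance of $T$ is $\mathcal V_1+\mathcal V'$.

**Step 4: choosing the weights.** Since $\mathcal V_0\ge\mathcal V_E$, the form $\mathcal V_0-\mathcal V_1$ is a nonnegative form minus a rank-one form. On the Hilbert space $(\mathcal H,\mathcal V_0)$, its negative spectral subspace thus has dimension at most one. If $\Gamma>1$, then by (C.4) this subspace is spanned by a unit eigenvector $f_*$ with eigenvalue $1-\Gamma$. If $\Gamma=1$, let $f_*$ be any unit vector. In both cases,

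$$\mathcal V_*:=\mathcal V_0-\mathcal V_1+(\Gamma-1)\mathcal V_0(f_*,\cdot)^2\ge0.$$

Taking variances in (C.7) gives

$$(\mathcal V_0-\mathcal V_1-\mathcal V_U)(f)=2A(f)\operatorname{Cov}(U_f,\zeta)+A(f)^2(\operatorname{Var}\zeta-2\kappa s^2).$$

Hence $\mathcal V_*-\mathcal V_U$ is bounded and has finite rank. Diagonalizing it with respect to $\mathcal V_U$ puts $\mathcal V_*$ in the form (C.10), with $f_i\in\mathcal H$ and $\gamma_i\ge0$.

Approximate these by continuous orthonormal $f_i$ and positive $\gamma_i$. Then $\mathcal V'-\mathcal V_*$ is arbitrarily small in Hilbert–Schmidt norm. Since $\mathcal V_1+\mathcal V_*\ge\mathcal V_0$, the Gaussian relative entropy formula and Pinsker's inequality make the resulting total variation change arbitrarily small, uniformly over finite-dimensional marginals.

Finally,

$$\mathcal V_1+\mathcal V_*=\mathcal V_0+(\Gamma-1)\mathcal V_0(f_*,\cdot)^2.$$

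A Gaussian process with this covariance differs from one with covariance $\mathcal V_0$ in a single independent coordinate, whose variance is $\Gamma$ instead of $1$. Together with (C.9) and (A.2), this gives

$$\limsup\delta\le\operatorname{TV}\big(N(0,1),N(0,\Gamma)\big).$$

### C.4 Part (iii) and the critical output ratio

**Continuity.** Realize $p$ by its quantile function on $[0,1]$. As $\beta_n\to\beta$, these functions converge boundedly almost everywhere. For each fixed $h\in L^2[0,1]$, the value $\mathcal Q(h)$ is then continuous in $\beta$, so $\Gamma$ is lower semicontinuous. Allowing all $h\in L^2[0,1]$ does not change the supremum, since conditioning on $p$ can only increase $\mathcal Q$.

For upper semicontinuity, take a weak limit of near-maximizers. The three linear functionals in $\mathcal Q$ converge, and $\langle(1-sp)^2h^2\rangle$ is lower semicontinuous along the sequence.

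Continuity of $\Gamma$ and monotonicity in $m$ extend (i) and (ii) to $\beta\Delta^2=1$. Part (ii) then shows that $\Gamma$ is nondecreasing. It is bounded because $\Gamma\le1+\kappa(s/q)^2\langle(p-1)^2\rangle$.

**The criterion.** Put $\tilde h=(1-sp)h$, $r=sp/(1-sp)$, $a=\langle r\tilde h\rangle$, and $b=\langle\tilde h\rangle$. Then

$$\mathcal Q=\kappa(a-sb/q)^2-a^2-\frac{2s}qb^2-\langle\tilde h^2\rangle.$$

Given $(a,b)$, the minimum of $\langle\tilde h^2\rangle$ is $b^2+(a-r_1b)^2/r_2$. Thus $\Gamma=1$ exactly when

$$a^2+\Big(1+\frac{2s}q\Big)b^2+\frac{(a-r_1b)^2}{r_2}-\kappa\Big(a-\frac sqb\Big)^2\ge0\quad\text{for all }a,b.$$

This binary form has a positive eigenvalue, so it is nonnegative exactly when its determinant is. Multiplying the determinant by $q^2r_2$ gives (5.3).

**The two thresholds differ.** As $\beta\downarrow0$, we have $r_1\to s/q$ and $r_2\to0$, so (5.3) holds.

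As $\beta\uparrow\beta_+$, Fatou's lemma gives $r_1^2+r_2\to\infty$. Indeed, at the bottom of its support the Marchenko–Pastur law has either an atom or a density bounded below by a multiple of the square root of the distance to that point. The left side of (5.3) minus the right side is

$$(\kappa-1+s^2)r_2+(\kappa-1)q^2r_1^2-O(1+r_1),$$

which tends to infinity because $\kappa>1$. So (5.3) fails near $\beta_+$. Continuity and monotonicity of $\Gamma$ now give $0<\beta_-<\beta_+$. □
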